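\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Mx}[1]{\mathbf{#1}}
\newcommand{\A}{\Mx{A}}
\newcommand{\B}{\Mx{B}}
\newcommand{\U}{\Mx{U}}
\newcommand{\Sk}{\Mx{S}}
\newcommand{\Bperp}{\Mx{B}^{\perp}}
\newcommand{\Xopt}{\Mx{X}_{\mathsf{opt}}}
\newcommand{\Xt}{\widetilde{\Mx{X}}_{\mathsf{opt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\resid}{\mathcal{R}}
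\newcommand{\pdet}{p_{\mathsf{det}}}
\newcommand{\srand}{s_{\mathsf{rand}}}
\newcommand{\shyb}{s_{\mathsf{hyb}}}

\title{Sharp Sample Exponents for Product Leverage Score Sketching\\
of Khatri--Rao Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matrix least squares problems whose design matrix is a
Khatri--Rao product of $m$ factors with $r$ columns, sketched by sampling
rows according to the product of the leverage scores of the factors. The
standard guarantee asks for order $r^m/\eps$ samples. We determine the
exponent that is actually needed. For fixed rank and accuracy, and for every
choice of factors, the sample complexity is $\exp(D+O(\sqrt{m\ln m}))$,
where $D$ is a relative entropy that can be read off from the factors. The
error term does not depend on their sizes or conditioning. For randomly
oriented factors with arbitrary column spaces and Gram matrices, the growth
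per factor is an explicit number below $e^{2-\gamma}/2\approx2.074$ for
every $r$. We also characterize hybrid deterministic and random sampling.
It can save an exponential factor even when the deterministic rows carry an
exponentially small share of the probability.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alternating least squares for the CP tensor decomposition repeatedly solves
problems of the form
\[
  \min_{\Mx X}\|\A\Mx X-\B\|_F^2,\qquad
  \A=\A_1\odot\cdots\odot\A_m\in\R^{N\times r},
\]
where $\odot$ is the Khatri--Rao, or columnwise Kronecker, product. Since
$N$ is exponential in $m$, one solves a sketched problem made of a few
weighted rows. Its solution $\Xt$ is \emph{$\eps$-accurate} if
\[
  \|\A\Xt-\B\|_F^2\le(1+\eps)\|\A\Xopt-\B\|_F^2,
\]
where $\Xopt$ is the exact solution.

Larsen and Kolda~\cite{LK} show that $4r/(\beta\delta\eps)$ samples suffice
for small $\eps$. Here $\delta$ is the failure probability, and every row
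must be sampled with at least $\beta$ times its normalized leverage score.
Including rows of total probability $\pdet$ deterministically multiplies
the number of random samples by $1-\pdet$. In the tensor method that their
analysis supports~\cite{LK22}, the approximate scores are products of the
leverage scores of the factors. These satisfy $\beta\ge r^{1-m}$
\cite{Cheng,LK22}, so the guarantee has order $r^m/\eps$.

We ask how many samples this method needs on a \emph{given} Khatri--Rao
product, and what the deterministic rows really save. Neither $\beta$ nor
$\pdet$ provides the answer.

Our first result treats random sampling. Let $p_k$ be the leverage score
distribution of $\A_k$, and let $q_{kj}$ be the distribution formed by the
squared entries of its normalized $j$th column. For fixed $r,\eps,\delta$,
the sample complexity satisfies
\[
  \ln\srand=\max_{j\in[r]}\sum_{k=1}^m\mathrm{KL}(q_{kj}\,\|\,p_k)
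  +O\bigl(\sqrt{m\ln m}\bigr),
\]
uniformly over all factors. The difficulty is that the sketch must handle
the whole column space, and cancellation can produce vectors that resemble
none of the columns. We control this with a pointwise bound on Khatri--Rao
leverage scores that involves no condition number.

The second result treats hybrid sampling. Each column can be reached either
by random samples or by the deterministic set. Its cost is the smaller of
the two, and the most expensive column sets the exponent. In one example, a
single deterministic row with $\pdet=r^{-m}$ reduces the requirement from
order $r^m$ to order $r\ln r+r/\eps$.

The third result evaluates the exponent for typical factors. Prescribe the
column space and the Gram matrix of each factor, and choose the remaining
orientation at random. This model includes Gaussian factors of any size.
For constant failure probabilities,
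\[
  \srand=O\bigl(r\ln r+r/\eps\bigr)\cdot 2.075^{\,m}\cdot
  e^{O(\sqrt{m\ln(2r/\eps)})}.
\]
We identify the exact base for every $r$ and prove a matching lower bound.
For fixed $m$, the sample complexity is $r/\eps$ times at most a
polylogarithmic factor.

\subsection{Problem Setup and Notation}

Let $\A\in\R^{N\times r}$ have rank $r<N$ and let $\B\in\R^{N\times n}$.
Let $\U$ be an orthonormal basis for the column space of $\A$, with rows
$\Mx u_i^\tr$. The \emph{leverage scores} are $\ell(i)=\|\Mx u_i\|_2^2$.
We write $\Bperp=\B-\A\Xopt$ and $\resid=\|\Bperp\|_F$. For a nonnegative
function $f$ on the rows, $f(\cT)=\sum_{i\in\cT}f(i)$. Throughout,
$\eps\in(0,1)$, $\delta\in(0,1/4]$, and
\begin{equation}\label{eq:consts}
  M=\max\{33\ln(3r/\delta),\ 24/(\delta\eps)\},\qquad
  \eta=\eps\delta^2/300 .
\end{equation}

\begin{definition}[Random and Hybrid Sampling \cite{LK,LK22}]
Let $p$ be a probability distribution on the rows, $\cD$ a set of rows, and
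$\pdet=p(\cD)$. The sketching matrix $\Sk$ selects each row in $\cD$ with
weight one. It also makes $\tilde s$ independent draws from
$\tilde p=p/(1-\pdet)$ on the complement of $\cD$, giving a draw of row $i$
the weight $(\tilde s\,\tilde p(i))^{-1/2}$. No draws are made if $\pdet=1$.
The size of the sketch is $s=|\cD|+\tilde s$, and
$\Xt=(\Sk\A)^\dagger\Sk\B$. \emph{Random sampling} is the case
$\cD=\emptyset$.
\end{definition}

\begin{definition}[Sample Complexity]
We let $\srand$ be the least $s$ for which random sampling is
$\eps$-accurate with probability at least $1-\delta$ for each fixed $\B$.
We define $\shyb$ in the same way, allowing the best \emph{threshold set}
$\cD=\{i:p(i)\ge\tau\}$ with $\tau>0$. The empty set is allowed, so
$\shyb\le\srand$.
\end{definition}

From Section~\ref{sec:random} on, $\A$ is the Khatri--Rao product of
$m\ge2$ factors $\A_k\in\R^{N_k\times r}$ of rank $r_k$. Rescaling columns
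changes no column space, so we assume that the columns $\Mx a_{kj}$ of
$\A_k$ are unit vectors. The columns of $\A$ are
$\Mx a_j=\Mx a_{1j}\otimes\cdots\otimes\Mx a_{mj}$, and its rows are indexed
by $i=(i_1,\dots,i_m)$. Let $\ell_k$ denote the leverage scores of $\A_k$.
Unless stated otherwise, $p$ is the \emph{product leverage distribution}
\begin{equation}\label{eq:product}
  p(i)=\prod_{k=1}^m p_k(i_k),\qquad p_k=\ell_k/r_k .
\end{equation}
Since leverage scores are at most one, $p(i)\le1/\rho$, where
$\rho=\prod_k r_k$.

\subsection{Outline}

Section~\ref{sec:generic} gives a sufficient condition and an obstruction
for an arbitrary design and distribution. Section~\ref{sec:random} bounds
the leverage scores of a Khatri--Rao product and derives the exponent for
random sampling. Section~\ref{sec:hybrid} treats hybrid sampling, and
Section~\ref{sec:typical} treats randomly oriented factors.

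\section{Analysis for a Generic Sampling Distribution}\label{sec:generic}

The factor $\beta$ is set by the single worst row. We show that a set of
rows with small total leverage can be left out of its definition.
Conversely, a sketch cannot afford to miss a set that carries most of a
vector in the column space.

\subsection{Structural Conditions}

We use the two conditions of Drineas et al.~\cite{DMMS} in their matrix
form.

\begin{theorem}[{\cite[Theorem 2.1]{LK}}]\label{thm:sc}
The sketched solution is $\eps$-accurate if
\begin{align}
  \sigma_{\min}^2(\Sk\U)&\ge1/\sqrt2,\tag{SC1}\label{eq:sc1}\\
  \|\U^\tr\Sk^\tr\Sk\Bperp\|_F^2&\le\eps\resid^2/2.\tag{SC2}\label{eq:sc2}
\end{align}
\end{theorem}

\begin{theorem}[{Matrix Chernoff, from \cite[Theorem 5.1.1]{Tropp}}]
\label{thm:chernoff}
Let $\Mx Y$ be a sum of independent positive semidefinite $r\times r$
matrices, each of norm at most $1/M$, and let
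$\mu=\lambda_{\min}(\E\Mx Y)$. Then
$\Pr\{\lambda_{\min}(\Mx Y)\le3\mu/4\}\le re^{-\mu M/32}$.
\end{theorem}

\subsection{Sampling with Exceptional Rows}

The next proof follows the hybrid analyses in \cite{Hayashi,LK}, with one
additional term for the exceptional rows.

\begin{lemma}[Exceptional Rows]\label{lem:upper}
Let $\ell(\cT)\le\eta$ and $\pdet<1$. Suppose that $\beta>0$ and
$p(i)\ge\beta\ell(i)/r$ for all $i\notin\cD\cup\cT$. Then
\[
  \tilde s\ge(1-\pdet)\frac{r}{\beta}M
  \quad\Rightarrow\quad
  \Pr\{\Xt\text{ is $\eps$-accurate}\}\ge1-\delta .
\]
\end{lemma}

\begin{proof}
We may assume $\cT\cap\cD=\emptyset$. Let $\cG$ be the complement of
$\cD\cup\cT$, so that $\tilde s\,\tilde p(i)\ge M\ell(i)$ on $\cG$. Write
$\Sk^\tr\Sk=\operatorname{diag}(w_i)$. Then $w_i=1$ on $\cD$. Elsewhere,
$\E w_i=1$ if $p(i)>0$, and $w_i=0$ if $p(i)=0$.

For \eqref{eq:sc1}, we have
$\U^\tr\Sk^\tr\Sk\U\succeq\Mx Y=\sum_{i\notin\cT}w_i\Mx u_i\Mx u_i^\tr$.
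Each draw contributes a matrix of norm at most $1/M$ to $\Mx Y$. The
deterministic part has norm at most one, so it splits into $\lceil M\rceil$
constant summands of norm at most $1/M$. Moreover,
$\E\Mx Y\succeq(1-\eta)\Mx I\succeq0.99\,\Mx I$. Since
$0.75\cdot0.99>1/\sqrt2$, Theorem~\ref{thm:chernoff} shows that
\eqref{eq:sc1} fails with probability at most $re^{-M/33}\le\delta/3$.

For \eqref{eq:sc2}, we may assume $\resid>0$. For any matrix $\Mx C$ with
rows $\Mx c_i^\tr$, independence of the draws gives
\begin{equation}\label{eq:variance}
  \E\Bigl\|\sum_{i\in\cG}(w_i-1)\Mx u_i\Mx c_i^\tr\Bigr\|_F^2
  \le\sum_{i\in\cG,\ \ell(i)>0}
  \frac{\ell(i)\|\Mx c_i\|_2^2}{\tilde s\,\tilde p(i)}
  \le\frac{\|\Mx C\|_F^2}{M}.
\end{equation}
On $\cT$, the bound $\E|w_i-1|\le2$ and Cauchy--Schwarz give
\[
  \E\Bigl\|\sum_{i\in\cT}(w_i-1)\Mx u_i\Mx c_i^\tr\Bigr\|_F
  \le2\sqrt\eta\,\|\Mx C\|_F .
\]
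Take $\Mx C=\Bperp$. Because $\U^\tr\Bperp=\Mx0$, the two sums add up to
$\U^\tr\Sk^\tr\Sk\Bperp$. By Markov's inequality, their norms exceed
$\sqrt{\eps/8}\,\resid$ with probabilities at most $8/(M\eps)\le\delta/3$
and $2\sqrt{8\eta/\eps}\le\delta/3$, respectively. A union bound and
Theorem~\ref{thm:sc} finish the proof.
\end{proof}

\subsection{Rows That Cannot Be Missed}

\begin{lemma}[Missed Rows]\label{lem:lower}
Let $\Mx a$ be a unit vector in the column space of $\A$, and let
$\mu=\sum_{i\in\cT}a_i^2$. Suppose $(1+\eps)(1-\mu)<1$, which holds in
particular if $\mu\ge3/4$. Then there is a right-hand side for which no
sketch that misses $\cT$ is $\eps$-accurate.
\end{lemma}

\begin{proof}
Let $\Mx b$ agree with $\Mx a$ on $\cT$ and vanish elsewhere. If the sketch
misses $\cT$, then $\Sk\Mx b=\Mx0$. The sketched solution is therefore zero
and has squared residual $\mu$. The optimal squared residual is at most
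$\|\Mx b-\mu\Mx a\|_2^2=\mu(1-\mu)$.
\end{proof}

\section{Product Leverage Score Sampling}\label{sec:random}

In this section we show that the columns of $\A$ determine the exponent of
$\srand$. Through Section~\ref{sec:main-random}, we allow any product
distribution $p=p_1\otimes\cdots\otimes p_m$ such that
\begin{equation}\label{eq:Lambda}
  \ell_k\le\Lambda p_k\quad\text{for all }k\in[m].
\end{equation}
Necessarily $\Lambda\ge1$. For \eqref{eq:product} we take $\Lambda=r$.

\subsection{Column Distributions}

\begin{definition}[Column Distributions and Divergences]
Let $q_{kj}(i_k)=\A_k(i_k,j)^2$ and
$q_j(i)=\prod_kq_{kj}(i_k)=\A(i,j)^2$. Define
\[
  D_j=\sum_{k=1}^m\sum_{i_k}q_{kj}(i_k)\ln\frac{q_{kj}(i_k)}{p_k(i_k)},
  \qquad D=\max_{j\in[r]}D_j .
\]
The \emph{smoothed column weights} are
$\hat q_j(i)=\prod_k\bigl(q_{kj}(i_k)+p_k(i_k)/m\bigr)$.
\end{definition}

Given the $p_k$, computing $D$ takes $O(r\sum_kN_k)$ operations. Our error
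terms involve
\begin{equation}\label{eq:KL}
  v=1+\ln^2\Lambda,\qquad
  K=\min\{(\Lambda m)^{r-1},\ \sigma_{\min}^{-2}(\A)\},\qquad
  L=\ln(e^2r^2K/\eta).
\end{equation}
Note that $K\ge1$, because $\A$ has unit columns.

\begin{lemma}[Likelihood Ratios]\label{lem:ratio}
If $i\sim q_j$, then $\ln(q_j(i)/p(i))$ has mean $D_j$ and variance at most
$mv$. Moreover,
\[
  \hat q_j\bigl(\{i:\hat q_j(i)>e^{D_j+1+\sqrt{2mvL}}\,p(i)\}\bigr)
  \le e^{1-L}.
\]
\end{lemma}

\begin{proof}
Let $y_k=q_{kj}/p_k$ on the support of $p_k$. Since $q_{kj}\le\ell_k$, we
have $0\le y_k\le\Lambda$ and $\E_{p_k}y_k=1$. The function
$\varphi_k(\lambda)=\ln\E_{p_k}y_k^{1+\lambda}$ is the cumulant generating
function of $\ln y_k$ under $q_{kj}$. For $\lambda\ge0$,
\[
  \varphi_k''(\lambda)
  \le\frac{\E_{p_k}[y_k^{1+\lambda}\ln^2y_k]}{\E_{p_k}y_k^{1+\lambda}}
  \le\ln^2\Lambda+1=v .
\]
Here we used $y\ln^2y\le1$ for $y\le1$, and that the denominator is at
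least one by Jensen's inequality. This proves the first claim and shows
$\sum_k\varphi_k(\lambda)\le\lambda D_j+mv\lambda^2/2$.

In $L^{1+\lambda}(p_k)$ we have $\|y_k\|\ge1$, and hence
$\|y_k+1/m\|\le(1+1/m)\|y_k\|$. Therefore
\[
  \sum_{i:\,p(i)>0}\hat q_j(i)\Bigl(\frac{\hat q_j(i)}{p(i)}\Bigr)^{\lambda}
  =\prod_k\E_{p_k}(y_k+1/m)^{1+\lambda}
  \le\exp\bigl(1+\lambda(D_j+1)+mv\lambda^2/2\bigr).
\]
Markov's inequality with $\lambda=\sqrt{2L/(mv)}$ gives the second claim.
\end{proof}

\subsection{Leverage Scores of a Khatri--Rao Product}

The known bound is $\ell(i)\le\prod_k\ell_k(i_k)$~\cite{Cheng}. We show
that the factor leverage scores are needed in only $r-1$ of the modes. In
all the others, they can be replaced by the squared entries of a single
column.

\begin{lemma}[Leverage Score Envelope]\label{lem:envelope}
For every row $i$,
\begin{equation}\label{eq:envelope}
  \ell(i)\le\sum_{j=1}^r\ \sum_{F\subseteq[m],\ |F|<r}\
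  \prod_{k\in F}\bigl(\ell_k(i_k)-q_{kj}(i_k)\bigr)
  \prod_{k\notin F}q_{kj}(i_k).
\end{equation}
Consequently, $\ell(i)\le rK\max_j\hat q_j(i)$.
\end{lemma}

\begin{proof}
Fix $i$. If some $\ell_k(i_k)$ vanishes, then row $i$ is zero, so we assume
that none does. Let $\Mx P_k$ be the orthogonal projector onto the column
space of $\A_k$, and let $\Mx Q_{kj}=\Mx a_{kj}\Mx a_{kj}^\tr$.

We build a binary tree whose nodes carry sets $J\subseteq[r]$ of surviving
columns, with $J=[r]$ at the root. At a node of depth $k-1<m$ with
$J\ne\emptyset$, select a column $j\in J$ that \emph{minimizes}
$q_{kj}(i_k)$. The node has two children. The \emph{keep} child carries $J$,
and its edge is labeled $\Mx Q_{kj}$. The \emph{drop} child carries
$J\setminus\{j\}$, and its edge is labeled $\Mx P_k-\Mx Q_{kj}$. A node with
$J=\emptyset$ is a \emph{dead} leaf. A node of depth $m$ with
$J\neq\emptyset$ is a \emph{live} leaf.

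Assign to each leaf the Kronecker product of the labels on its path, using
$\Mx P_k$ for any modes that the path does not reach. These are mutually
orthogonal projectors with sum $\Mx P_1\otimes\cdots\otimes\Mx P_m$, and
this sum fixes every column of $\A$. The projector of a dead leaf
annihilates every $\Mx a_j$, since $j$ was dropped in some mode $k$ and
$(\Mx P_k-\Mx Q_{kj})\Mx a_{kj}=\Mx0$. Hence the sum $\Mx P$ of the live
projectors fixes the column space of $\A$. It follows that
$\U\U^\tr\preceq\Mx P$ and $\ell(i)\le\Mx P(i,i)$.

To bound this entry, let $\omega_1,\dots,\omega_m$ be independent and
uniform on $[0,1]$. Walk down the tree, dropping the selected column $j$ in
mode $k$ exactly when $\omega_k>q_{kj}(i_k)/\ell_k(i_k)$. Then
\[
  \Mx P(i,i)=\Pr\{\text{the walk ends at a live leaf}\}\cdot
  \prod_k\ell_k(i_k).
\]
Suppose that column $j^*$ survives. By the selection rule, the walk drops a
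column in every mode for which $\omega_k>q_{kj^*}(i_k)/\ell_k(i_k)$. There
are at most $r-1$ drops, so the set $F$ of these modes has $|F|<r$. A union
bound over $j^*$ and $F$ gives \eqref{eq:envelope}.

For the last claim, let $x=1/(\Lambda m)\le1$. Multiply the term for $F$ by
$x^{|F|-(r-1)}\ge1$ and extend the sum to all $F\subseteq[m]$. By
\eqref{eq:Lambda},
\[
  \ell(i)\le x^{1-r}\sum_j\prod_k\bigl(q_{kj}(i_k)+x\ell_k(i_k)\bigr)
  \le(\Lambda m)^{r-1}\sum_j\hat q_j(i).
\]
We also have $\ell(i)\le\sigma_{\min}^{-2}(\A)\|\A(i,:)\|_2^2
\le\sigma_{\min}^{-2}(\A)\sum_j\hat q_j(i)$.
\end{proof}

\begin{remark}[Sharpness of the Envelope]
Let $2\le r\le m$, and let every factor have columns proportional to
$(1+jt,\,1-jt)^\tr$ for $j\in[r]$. Index the rows of $\A$ by
$\{\pm1\}^m$. As $t\to0$, the column space tends to the span of the
elementary symmetric polynomials of degree less than $r$. The leverage
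score of the all-ones row tends to $2^{-m}\sum_{h<r}\binom mh$, and so does
each of the $r$ inner sums in \eqref{eq:envelope}. The bound is thus
attained up to the factor $r$, and $K$ must grow like $m^{r-1}$ in the
worst case.
\end{remark}

\subsection{Main Theorem for Random Sampling}\label{sec:main-random}

\begin{theorem}[Random Sampling]\label{thm:random}
For every Khatri--Rao product of rank $r$ and every product distribution
satisfying \eqref{eq:Lambda},
\[
  \tfrac14\,e^{D-2\sqrt{mv}}\ \le\ \srand\ \le\
  \bigl\lceil rMK\,e^{D+1+\sqrt{2mvL}}\bigr\rceil .
\]
In particular, $\ln\srand=D+O(\sqrt{mvL}+L)$ with an absolute implied
constant. For the product leverage distribution and fixed $r,\eps,\delta$,
the error is $O(\sqrt{m\ln m})$, uniformly over the factors.
\end{theorem}

\begin{proof}
For the upper bound, let $1/\beta=Ke^{D+1+\sqrt{2mvL}}$ and
$\cT=\{i:p(i)<\beta\ell(i)/r\}$. By Lemma~\ref{lem:envelope}, each
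$i\in\cT$ has a column $j$ with
\begin{equation}\label{eq:witness}
  \hat q_j(i)\ge\frac{\ell(i)}{rK}>\frac{p(i)}{\beta K}.
\end{equation}
Thus $i$ lies in the $j$th tail set of Lemma~\ref{lem:ratio}. Summing over
$j$ gives $\ell(\cT)\le r^2Ke^{1-L}\le\eta$, and Lemma~\ref{lem:upper}
applies.

For the lower bound, choose $j$ with $D_j=D$ and let
$\cT=\{i:q_j(i)\ge e^{D-2\sqrt{mv}}p(i)\}$. Chebyshev's inequality and the
definition of $\cT$ give
\begin{equation}\label{eq:hardset}
  q_j(\cT)\ge3/4,\qquad p(\cT)\le e^{-D+2\sqrt{mv}}.
\end{equation}
If $s\le\frac14e^{D-2\sqrt{mv}}$, the sketch misses $\cT$ with probability
at least $3/4$. Now apply Lemma~\ref{lem:lower} to $\Mx a_j$.
\end{proof}

The theorem also gives the best exponent available to any method that
samples the modes independently. It is the value of a convex program in
$p_1,\dots,p_m$.

\begin{corollary}[Best Product Distribution]
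Let $D^*=\min_pD(p)$, where $p$ ranges over all product distributions. For
fixed $r,\eps,\delta$,
\[
  \min_p\ \ln\srand(p)=D^*+O\bigl(\sqrt m\,\ln^{3/2}m\bigr).
\]
\end{corollary}

\begin{proof}
Given $p$, let $p_k'=(1-1/m)p_k+\ell_k/(r_km)$. Then $p'$ satisfies
\eqref{eq:Lambda} with $\Lambda=rm$, and $p'\ge p/4$. If $p$ is a
minimizer, then $D(p')\le D^*+\ln4$, and Theorem~\ref{thm:random} gives the
upper bound. For arbitrary $p$, the set \eqref{eq:hardset} constructed for
$p'$ has $p(\cT)\le4e^{-D^*+2\sqrt{mv}}$. Lemma~\ref{lem:lower} then gives
the lower bound.
\end{proof}

Product leverage scores can be far from this optimum. Let each factor be
square, with columns proportional to $\Mx e_1$ and $\Mx e_1+t\Mx e_j$ for
$j\ge2$. Then \eqref{eq:product} is uniform and has $D=m\ln r$, whereas
$D^*/m\to0$ as $t\to0$.

\begin{remark}[Relation to Earlier Work]
Chatterjee and Diaconis~\cite{CD} showed that importance sampling of a
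single target distribution needs about $e^{\mathrm{KL}}$ samples when the
log likelihood ratio concentrates. Our truncation, and the set
\eqref{eq:hardset}, follow their idea. Annihilating one rank-one term per
mode is also a standard way to prove that such terms are linearly
independent. To our knowledge, the quantitative bound
\eqref{eq:envelope}, which carries the argument from the columns to their
span, is new.

Samplers that correlate the modes avoid exponential dependence on $m$
altogether, at a higher cost per sample~\cite{Malik,Bharadwaj}.
Theorem~\ref{thm:random} tells us on which problems of high order they are
needed. It is informative when $m$ is large compared with $L$. For small
$m$, see Section~\ref{sec:typical}.
\end{remark}

\subsection{Width of the Threshold}\label{sec:width}

An error of order $\sqrt m$ in the exponent cannot be avoided. We compute it
for equal factors, again using \eqref{eq:product}. Let $\A_k=\A_0$ for all
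$k$, where $\A_0$ has unit columns and no two are parallel. The entries of
$\A^\tr\A$ are $m$th powers of cosines, so $\A^\tr\A\to\Mx I$. A superscript
$0$ marks a quantity computed from $\A_0$ alone, and $\Phi$ is the standard
normal distribution function. The expansion has the form of Strassen's
normal approximation in information theory~\cite{Strassen}.

\begin{theorem}[Second-Order Term]
Suppose that $D_1^0>D_j^0$ for all $j\ne1$, and that $\ln(q_1^0/p^0)$ has
variance $V>0$ under $q_1^0$. For fixed $\eps,\delta$ and $m\to\infty$,
\[
  \ln\srand=mD_1^0+\sqrt{mV}\;\Phi^{-1}\Bigl(\frac1{1+\eps}\Bigr)
  +o(\sqrt m).
\]
\end{theorem}

\begin{proof}
Fix $t\in\R$. Let $\tau=\exp(mD_1^0+t\sqrt{mV})$,
$\cT_j=\{i:q_j(i)>\tau p(i)\}$, and $\cT=\bigcup_j\cT_j$. Let
$Z=\ln(q_1(i)/(\tau p(i)))$ with $i\sim q_1$. By the central limit theorem,
$q_1(\cT_1)\to1-\Phi(t)$ and $|Z|\to\infty$ in probability. Hence
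$\tau p(\cT_1)=\E[e^{-Z}\mathbf 1_{Z>0}]\to0$. For $j\ne1$, the law of large
numbers gives $\tau p(\cT_j)\le q_j(\cT_j)\to0$. Thus $\tau p(\cT)\to0$, and
$q_j(\cT\setminus\cT_j)\le\tau p(\cT)\to0$ for every $j$. Since
$\ell=(1+o(1))\sum_jq_j$ uniformly over the rows, both $q_1(\cT)$ and
$\ell(\cT)$ tend to $1-\Phi(t)$.

Let $M_m\to\infty$ so slowly that $\ln M_m=o(\sqrt m)$ and
$s=\lceil2rM_m\tau\rceil$ satisfies $s\,p(\cT)\to0$. A sketch with at most
$s$ draws misses $\cT$ with probability tending to one. If
$\Phi(t)<1/(1+\eps)$, Lemma~\ref{lem:lower} gives $\srand>s$ for large $m$.

Now suppose $\Phi(t)>1/(1+\eps)$. Let $\U_0$ be $\U$ with the rows in $\cT$
set to zero, and let $\Mx H=\U_0^\tr\U_0\succeq(\Phi(t)-o(1))\Mx I$. For
large $m$, the rows outside $\cT$ satisfy $s\,p(i)\ge M_m\ell(i)$. Apply
\eqref{eq:variance}, with $M_m$ in place of $M$, to $\Mx C=\U$ and
$\Mx C=\Bperp$. In probability and uniformly in $\B$, the excess squared
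residual is
\[
  \|(\U^\tr\Sk^\tr\Sk\U)^{-1}\U^\tr\Sk^\tr\Sk\Bperp\|_F^2
  =\|\Mx H^{-1}\U_0^\tr\Bperp\|_F^2+o(1)\resid^2 .
\]
The matrix $\Mx G=\Mx H^{-1}\U_0^\tr-\U^\tr$ satisfies
$\Mx G\Bperp=\Mx H^{-1}\U_0^\tr\Bperp$ and
$\Mx G\Mx G^\tr=\Mx H^{-1}-\Mx I$. The excess is therefore at most
$(1/\Phi(t)-1+o(1))\resid^2$, and $\srand\le s$ for large $m$. Finally, let
$t$ approach $\Phi^{-1}(1/(1+\eps))$ from both sides.
\end{proof}

\section{Hybrid Sampling with Product Scores}\label{sec:hybrid}

Random sampling reaches the bulk of column $j$ after about $e^{D_j}$ draws.
A threshold set reaches it once the threshold falls to the value that $p$
typically takes on that column. We now compare these two costs for the
distribution \eqref{eq:product}.

\subsection{Covering a Column Deterministically}

Let $X_j$ and $\sigma_j$ be the mean and standard deviation of
$\ln(1/p(i))$ for $i\sim q_j$. Define
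\[
  \cN(x)=|\{i:p(i)\ge e^{-x}\}|,\qquad
  b=2\ln\max_kN_k,\qquad
  \Delta=b\bigl(\sqrt{8mL}+L\bigr).
\]
Since $N\ge2$, we have $b\ge1$.

\begin{lemma}[Threshold for One Column]\label{lem:cover}
For every $j$, we have $4\sigma_j\le\Delta$ and
\[
  \hat q_j\bigl(\{i:p(i)<e^{-X_j-\Delta}\}\bigr)\le e^{2-L}.
\]
\end{lemma}

\begin{proof}
Let $W_k=\ln(1/p_k(i_k))\ge0$ with $i_k\sim q_{kj}$. Since
$q_{kj}\le r_kp_k$, we have $\E e^{W_k}\le r_kN_k\le e^b$. Jensen's
inequality then gives $\E e^{W_k/b}\le e$. In particular,
$\E W_k^2\le4b^2$. Since $L\ge8$, it follows that
$4\sigma_j\le8b\sqrt m\le\Delta$.

For $\theta\in[0,1]$ and $z\ge0$, comparing power series gives
$e^{\theta z}\le1+\theta z+\theta^2(e^z-1)$. Let $\lambda=\theta/b\le1$, and
take all sums over the support of $p_k$. Concavity gives
$\sum p_k^{1-\lambda}\le N_k^\lambda\le2$, so
\[
  \sum_{i_k}\bigl(q_{kj}(i_k)+p_k(i_k)/m\bigr)p_k(i_k)^{-\lambda}
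  \le1+\lambda\E W_k+2\theta^2+2/m .
\]
Multiplying over $k$ and applying Markov's inequality bounds the tail by
$\exp(2+2m\theta^2-\theta\Delta/b)$. The choice
$\theta=\min\{1,\sqrt{L/(2m)}\}$ gives the result.
\end{proof}

\subsection{Main Theorem for Hybrid Sampling}

\begin{theorem}[Hybrid Sampling]\label{thm:hybrid}
For a Khatri--Rao product of rank $r$, define
\[
  \Psi_-=\max_j\min\{e^{D_j},\,\cN(X_j-4\sigma_j)\},\qquad
  \Psi_+=\max_j\min\{e^{D_j},\,\cN(X_j+\Delta)\}.
\]
Then
\[
  \tfrac18\,e^{-4\sqrt{mv}}\,\Psi_-\ \le\ \shyb\ \le\
  \bigl(2+rMKe^{1+\sqrt{2mvL}}\bigr)\Psi_+ .
\]
\end{theorem}

\begin{proof}
For the upper bound, let $J=\{j:e^{D_j}>\Psi_+\}$ and
\[
  \cD=\bigcup_{j\in J}\{i:p(i)\ge e^{-X_j-\Delta}\}.
\]
These sets are nested, and each has at most $\Psi_+$ elements by the
definition of $\Psi_+$. So $\cD$ is a threshold set with $|\cD|\le\Psi_+$.
If $\pdet=1$, it contains every nonzero row and the sketch is exact.

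Otherwise, let $1/\beta=K\Psi_+e^{1+\sqrt{2mvL}}$ and
$\cT=\{i\notin\cD:p(i)<\beta\ell(i)/r\}$. Each $i\in\cT$ has a column $j$
that satisfies \eqref{eq:witness}. If $j\notin J$, then $i$ lies in the
$j$th tail set of Lemma~\ref{lem:ratio}. If $j\in J$, then $i$ lies in the
$j$th tail set of Lemma~\ref{lem:cover}, because $i\notin\cD$. Hence
$\ell(\cT)\le r^2Ke^{2-L}=\eta$. By Lemma~\ref{lem:upper},
$\lceil rM/\beta\rceil$ draws suffice. The stated bound follows since
$\Psi_+\ge1$.

For the lower bound, let $j$ attain $\Psi_-$ and consider a sketch of size
$s<\frac18e^{-4\sqrt{mv}}\Psi_-$. Its threshold set $\cD$ has fewer than
$\cN(X_j-4\sigma_j)$ rows. Every $i\in\cD$ therefore has
$\ln(1/p(i))<X_j-4\sigma_j$, and Chebyshev's inequality gives
$q_j(\cD)\le1/16$. A second application shows that
\[
  \cT=\{i\notin\cD:q_j(i)\ge e^{D_j-4\sqrt{mv}}p(i)\}
\]
has $q_j(\cT)\ge7/8$. Since $q_j\le\rho\,p$, we have $e^{D_j}\le\rho$, and
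so $\pdet\le s/\rho\le1/8$. The sketch meets $\cT$ with probability at most
$s\,p(\cT)/(1-\pdet)\le1/7$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

For equal factors, the two bounds have the same exponent.

\begin{corollary}[Equal Factors]\label{cor:equal}
Let $\A_k=\A_0$ for all $k$, with no two columns of $\A_0$ parallel. Let
$H(x)$ be the largest Shannon entropy of a distribution $\nu$ on the rows of
$\A_0$ with $\E_\nu\ln(1/p^0)\le x$. For fixed $\eps,\delta$,
\[
  \lim_{m\to\infty}\frac{\ln\srand}m=\max_jD_j^0,\qquad
  \lim_{m\to\infty}\frac{\ln\shyb}m=\max_j\min\{D_j^0,\,H(X_j^0)\}.
\]
\end{corollary}

\begin{proof}
The first limit follows from Theorem~\ref{thm:random}. For the second, let
$x_0=\min_i\ln(1/p^0(i))$. The function $H$ is concave and upper
semicontinuous, hence continuous, on $[x_0,\infty)$. There are polynomially
many empirical distributions $\nu$ of $(i_1,\dots,i_m)$, and the number of
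rows with a given $\nu$ is $\exp(m\cdot\mathrm{entropy}(\nu))$ up to a
polynomial factor~\cite[Section 11.1]{CT}. Therefore
$m^{-1}\ln\cN(mx_m)\to H(x)$ whenever $x_m\to x$ and $x_m\ge x_0$. This
applies to both $x_m=X_j^0+\Delta/m$ and $x_m=X_j^0-4\sigma_j/m$, since
$\Delta=o(m)$ and since $X_j^0=x_0$ forces $\sigma_j=0$. Now use
Theorem~\ref{thm:hybrid}.
\end{proof}

\begin{remark}[Comparison with the Factor $1-\pdet$]\label{rem:spike}
Hayashi et al.~\cite{Hayashi} analyze hybrid sampling with exact scores, and
Larsen and Kolda~\cite{LK} with approximate scores. See~\cite{Fakih} for a
recent use in CP decomposition. In these bounds, the saving comes from the
mass that the deterministic rows remove. For product scores, however,
$\pdet\le|\cD|/\rho$. With factors of full column rank, the factor
$1-\pdet$ cannot halve the sample count until $r^m/2$ rows are included.

The true saving can be much larger. Let $r\ge2$ and
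$\A_0=\left[\begin{smallmatrix}1&\Mx0\\\Mx0&\Mx W\end{smallmatrix}\right]$,
where $\Mx W$ consists of $r-1$ columns of an orthogonal Hadamard matrix of
order $h\ge r$. Row $(1,\dots,1)$ carries the whole first column and has
probability $r^{-m}$, so $\srand\ge r^m/4$ by Lemma~\ref{lem:lower}. It is
also the unique most probable row. Every other nonzero row has
\[
  \ell(i)=(r-1)h^{-m},\qquad p(i)=(1-1/r)^mh^{-m}.
\]
With $\cD=\{(1,\dots,1)\}$, Lemma~\ref{lem:upper} applies with
$\beta=(1-1/r)^{m-1}$. For $m\le r$ this gives $\shyb\le1+\lceil erM\rceil$,
although $\pdet=r^{-m}$.
\end{remark}

\section{Randomly Oriented Factors}\label{sec:typical}

The column spaces of the factors determine $p$, and their Gram matrices
determine the conditioning of $\A$. We now fix both arbitrarily and
randomize what remains.

\begin{definition}[Random Orientation]
The factors are \emph{randomly oriented} if $\A_k=\U_k\Mx O_k\Mx R_k$, where
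the $\Mx O_k$ are independent Haar orthogonal matrices of order $r_k$. The
matrices $\U_k\in\R^{N_k\times r_k}$ and $\Mx R_k\in\R^{r_k\times r}$ are
fixed. Each $\U_k$ has orthonormal columns, each $\Mx R_k$ has rank $r_k$
and unit columns, and $\Mx R_1\odot\cdots\odot\Mx R_m$ has rank $r$.
\end{definition}

Independent factors whose laws are invariant under left multiplication by
orthogonal matrices have this form, after normalizing the columns and
conditioning on column spaces and Gram matrices. This includes Gaussian
factors, with or without correlation between the columns.

\subsection{Moments of the Misestimation Ratio}

Let $\theta$ be one coordinate of a uniform point on the sphere of radius
$\sqrt a$ in $\R^a$. The moments of the beta distribution give
\[
  \mu_a(t)=\E|\theta|^{2t}
  =a^t\,\frac{\Gamma(t+1/2)\,\Gamma(a/2)}{\Gamma(1/2)\,\Gamma(t+a/2)}.
\]
Let $\psi$ be the digamma function, and define
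\[
  \kappa(a)=(\ln\mu_a)'(1)=\ln a+\psi(3/2)-\psi(a/2+1),\qquad
  \bar\kappa=\sum_{k=1}^m\kappa(r_k).
\]
Then $\kappa(a)\le\ln a$. Since $\psi(x+1)>\ln x$, we also have
$\kappa(a)<2-\gamma-\ln2$, where $\gamma$ is Euler's constant, and this is
the limit as $a\to\infty$. Finally, $\mu_a(1)=1$ and
$(\ln\mu_a)''(t)\le\psi'(3/2)<1$ for $t\ge1$. Thus
\begin{equation}\label{eq:mgf}
  \prod_k\mu_{r_k}(1+\lambda)\le\exp(\lambda\bar\kappa+m\lambda^2/2)
  \quad\text{for all }\lambda\ge0.
\end{equation}

\begin{lemma}[Moment Bound]\label{lem:moment}
For randomly oriented factors, every row $i$ with $p(i)>0$, and every
$t\ge1$,
\[
  \E\Bigl(\frac{\ell(i)}{r\,p(i)}\Bigr)^t\le\prod_k\mu_{r_k}(t)
  \qquad\text{and}\qquad
  \E\Bigl(\frac{q_1(i)}{p(i)}\Bigr)^t=\prod_k\mu_{r_k}(t).
\]
\end{lemma}

\begin{proof}
Row $i_k$ of $\U_k\Mx O_k$ is $\sqrt{p_k(i_k)}\,\Mx z_k^\tr$, where the
$\Mx z_k$ are independent and uniform on the spheres of radius
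$\sqrt{r_k}$. Hence
$q_1(i)/p(i)=\prod_k\langle\Mx z_k,\Mx R_k\Mx e_1\rangle^2$, which gives the
equality.

Let $\Mx w_1,\dots,\Mx w_r$ be a fixed orthonormal basis for the column
space of $\Mx R_1\odot\cdots\odot\Mx R_m$. Since
$\A=(\bigotimes_k\U_k\Mx O_k)(\Mx R_1\odot\cdots\odot\Mx R_m)$,
\[
  \frac{\ell(i)}{r\,p(i)}
  =\frac1r\sum_{j=1}^r
  \langle\Mx w_j,\Mx z_1\otimes\cdots\otimes\Mx z_m\rangle^2 .
\]
By convexity, it suffices to show that
$\E|\langle\Mx w,\bigotimes_k\Mx z_k\rangle|^{2t}
\le\|\Mx w\|_2^{2t}\prod_k\mu_{r_k}(t)$ for every $\Mx w$. This is a
tensorized Khintchine inequality, as in~\cite{Ahle}, and we recall the
induction. Write $\Mx w=\sum_h\Mx w^{(h)}\otimes\Mx e_h$ and
$c_h=\langle\Mx w^{(h)},\bigotimes_{k<m}\Mx z_k\rangle$. Averaging over
$\Mx z_m$ leaves $\mu_{r_m}(t)\,\E(\sum_hc_h^2)^t$. The triangle inequality
in $L^t$ and the induction hypothesis bound the last expectation by
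$(\sum_h\|\Mx w^{(h)}\|_2^2)^t\prod_{k<m}\mu_{r_k}(t)$.
\end{proof}

\subsection{Main Theorem for Randomly Oriented Factors}

\begin{theorem}[Random Orientation]\label{thm:typical}
Let $\zeta\in(0,1/2)$ and $L'=\ln(r/(\eta\zeta))$. With probability at least
$1-2\zeta$ over the orientations,
\[
  \frac\zeta8\,e^{\bar\kappa-\sqrt{8m/\zeta}}\ \le\ \shyb\ \le\ \srand\ \le\
  \bigl\lceil rM\,e^{\bar\kappa+\sqrt{2mL'}}\bigr\rceil .
\]
Here $e^{\bar\kappa}<(e^{2-\gamma}/2)^m<2.075^m$, whatever the ranks, column
spaces, and Gram matrices.
\end{theorem}

\begin{proof}
The distribution $p$ does not depend on the orientations. For the upper
bound, let $\cT=\{i:p(i)<\beta\ell(i)/r\}$. For $\lambda>0$,
Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:annealed}
  \E\,\ell(\cT)
  \le r\beta^\lambda\sum_{i:\,p(i)>0}p(i)\,
  \E\Bigl(\frac{\ell(i)}{r\,p(i)}\Bigr)^{1+\lambda}
  \le r\beta^\lambda\prod_k\mu_{r_k}(1+\lambda).
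\end{equation}
Take $1/\beta=e^{\bar\kappa+\sqrt{2mL'}}$ and $\lambda=\sqrt{2L'/m}$. By
\eqref{eq:mgf}, the right side is at most $re^{-L'}=\eta\zeta$. So
$\ell(\cT)\le\eta$ with probability at least $1-\zeta$, and
Lemma~\ref{lem:upper} applies.

For the lower bound, draw the orientations and then draw $i\sim q_1$. By
Lemma~\ref{lem:moment}, $\ln(q_1(i)/p(i))$ has moment generating function
$\prod_k\mu_{r_k}(1+\lambda)$ for $\lambda\ge0$. It therefore has mean
$\bar\kappa$ and variance at most $m$. Set $u=\sqrt{8m/\zeta}$ and
$s_0=(\zeta/8)e^{\bar\kappa-u}$. Let $\cD_0$ be the largest threshold set
with at most $s_0$ rows. This set is not random, and $e^{\bar\kappa}\le\rho$,
so
\[
  \E\,q_1(\cD_0)=p(\cD_0)\le s_0/\rho\le\zeta/8 .
\]
Let $\cT=\{i\notin\cD_0:q_1(i)\ge e^{\bar\kappa-u}p(i)\}$. Chebyshev's
inequality gives $\E[1-q_1(\cT)]\le\zeta/8+m/u^2=\zeta/4$. Hence
$q_1(\cT)\ge3/4$ with probability at least $1-\zeta$. Any hybrid sketch of
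size at most $s_0$ has $\cD\subseteq\cD_0$, and it meets $\cT$ with
probability at most $\frac87s_0e^{u-\bar\kappa}\le1/7$.
Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{corollary}[Few Factors]
With probability at least $1-\zeta$, we have
$\srand\le\lceil erM(2L'+4)^m\rceil$. For fixed $m,\delta,\zeta$, this is
$r/\eps$ times a polylogarithmic factor.
\end{corollary}

\begin{proof}
For integer $t$, we have $\mu_a(t)\le(2t-1)!!\le t^t$. Take
$\lambda=\lceil L'\rceil$ and $1/\beta=e(2+2\lambda)^m$ in
\eqref{eq:annealed}. Since $1+\lambda\le2^\lambda$, we obtain
$\E\,\ell(\cT)\le re^{-\lambda}\le\eta\zeta$, and we conclude as before.
\end{proof}

\begin{remark}[Comparison with Bounds Based on $\beta$]
A better estimate of the worst-row factor $\beta$ would not yield
Theorem~\ref{thm:typical}. Since $\ell\ge q_1$, any $\beta$ that is valid
for all rows satisfies
\[
  \frac r\beta\ge\prod_k\max_{i_k}\frac{q_{k1}(i_k)}{p_k(i_k)} .
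\]
For standard Gaussian factors with $N_k\to\infty$, the Gram matrices tend to
the identity and some row of each factor is nearly parallel to $\Mx e_1$.
The right side then tends to $r^m$. Those rows make $\beta$ as small as it
can be, but they carry too little leverage to affect the sketch.
Table~\ref{tab:compare} collects the resulting growth rates.

Products of independent random vectors also govern Khatri--Rao
\emph{sketching matrices}; see \cite{Ahle} and the recent analysis of
Beretta and Musco~\cite{BM}. There, every row of the sketch has fresh
randomness. Here, the $m$ rotations are drawn once and define the design.
\end{remark}

\begin{table}[ht]
\centering
\caption{Growth per factor, $\lim_{m\to\infty}s^{1/m}$, for factors of rank
$r\ge2$. The first two rows follow from Corollary~\ref{cor:equal}. The last
holds in probability, by Theorem~\ref{thm:typical}.}
\label{tab:compare}
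\medskip
\begin{tabular}{lccc}
\toprule
Factors & Guarantee in \cite{LK,LK22} & Random & Hybrid\\
\midrule
Identity & $r$ & $r$ & $r$\\
Remark~\ref{rem:spike} & $r$ & $r$ & $r/(r-1)$\\
Randomly oriented & $r$ & $e^{\kappa(r)}<2.075$ & $e^{\kappa(r)}<2.075$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
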